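# Sharp Thresholds for the Existence and the Computation of τ-Stationary Points in ℓ₂-Regularized Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods for sparsity constrained logistic regression solve the equations of a τ-stationary point. Such a point is known to exist when τ < 1/L and to be globally optimal when τ > 1/λ. We determine what happens between these bounds for Gaussian features with independent labels. The equations become unsolvable, even approximately, at a sharp threshold τ\* < 1/λ, for which we give a variational formula. On an interval below τ\*, approximate solutions exist but all of them are far from optimal. We also find the exact threshold up to which Lipschitz algorithms can solve the equations, and prove that it is strictly smaller than τ\*.

## 1. Introduction

Logistic regression fits a linear classifier $z\in\mathbb R^p$ to samples $x_i\in\mathbb R^p$ with labels $y_i\in\{0,1\}$, $i\in[n]$. Let $A$ be the matrix with rows $(2y_i-1)x_i^T$, and put
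$$\varphi(t)=\ln(1+e^{-t}),\qquad r(t)=-\varphi'(t)=1/(1+e^{t}).$$
When $p\gg n$, a common model is
$$\min\ f(z):=\frac1n\sum_{i=1}^n\varphi((Az)_i)+\frac\lambda2\|z\|^2\quad\text{s.t.}\quad\|z\|_0\le s.\tag{1.1}$$

### 1.1. Sparse logistic regression and τ-stationary points

Let $\Sigma_s(v)$ be the family of index sets of the $s$ largest entries of $v$ in absolute value. For feasible $z$ define
$$\operatorname{res}_\tau(z):=\min\big\{\|((\nabla f(z))_S,\ z_{\overline S})\|:\ S\in\Sigma_s(z-\tau\nabla f(z))\big\}.$$
The point $z$ is τ-stationary, in the sense of Beck and Eldar [2], exactly when $\operatorname{res}_\tau(z)=0$. Equivalently, $\nabla f(z)$ vanishes on the support of $z$, and $\tau\|\nabla f(z)\|_\infty$ is at most the $s$th largest $|z_j|$.

The Newton method NSLR of Wang, Xiu and Zhou [1] halts when this residual is small. Their optimality theorem says that a global minimizer is τ-stationary for $\tau<1/L$, where $L=\lambda+\|A\|^2/(4n)$. It also says that a τ-stationary point with $\tau>1/\lambda$ is a global minimizer. Their experiments use values of τ between these bounds, including on data whose two classes have the same mean, and an intermediate τ performs best.

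This raises the question studied here. *How large can τ be before the equations have no solution, and are the solutions for large τ good, or computable?*

We answer it for data without signal. Throughout, the features are i.i.d. $\mathcal N(0,1)$ and independent of the labels, so $A$ is a standard Gaussian matrix. We fix $\lambda>0$ and assume
$$n,s\to\infty,\qquad \Lambda:=\ln(p/n)\to\infty,\qquad s\Lambda/n\to\alpha\in(0,\infty).$$
Here $1/L=O_P(n/p)\to0$, so the known existence result covers no fixed $\tau>0$.

### 1.2. Related work

**Stationary points.** The results of [1, 2, 3] are deterministic, and they guarantee existence below the reciprocal of a global or restricted smoothness constant. Liu and Barber [4] bound the quality of thresholding methods against sparser competitors. These works do not locate the value of τ at which stationary points disappear.

**Fitting noise.** The best sparse fit to noise is studied in [5, 6], and by the replica method in [7]. Montanari and Zhou [8, 9] study dense projections of Gaussian data, and describe by stochastic control those found by message passing. Related Lipschitz hardness results of Huang, Sellke and Sun are reported in [9]. None of these works concerns τ-stationarity.

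**Spin glasses.** The closest analogues of our question are the existence threshold for gapped local optima [12, 13] and the hardness of finding them [14]. Sharp thresholds for Lipschitz algorithms are due to Huang and Sellke [10].

Several of our tools are adapted from earlier work. Lemma 3.1 follows Hayashi's soft covering argument [15]. Algorithm 1 selects columns in stages, as the encoder of [16] does. Lemma 4.4 extends a Wasserstein bound of [8]. The decoupling in Theorem 4.5 is a transport version of the uniform concentration method used in [11].

### 1.3. Our contributions

C1) We find a sharp threshold $\tau^*$ (Theorem 3.2). Above it, the residual is bounded away from zero on the whole feasible set, so no method can meet a small tolerance. Below it, the least residual tends to zero, and it equals zero if $\ln n=o(\ln p)$. We also determine the objective values of the solutions. Near-optimal solutions exist only up to a second threshold $\tau_{\rm opt}$.

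C2) We find the algorithmic threshold $\tau_{\rm alg}$ (Theorems 4.3 and 4.5). Below it, one pass over the features gives a vanishing residual. Above it, every algorithm with Lipschitz constant $o(1)$ fails.

C3) For all $\alpha,\lambda>0$ we prove (Theorem 5.1)
$$\frac1{\lambda+1/4}<\min\{\tau_{\rm opt},\tau_{\rm alg}\}\le\max\{\tau_{\rm opt},\tau_{\rm alg}\}<\tau^*<\frac1\lambda .$$
So the certificate $\tau>1/\lambda$ is never available on such data. Moreover, raising τ eliminates every near-optimal stationary point while some suboptimal ones remain.

### 1.4. Organization and notation

Section 2 gives necessary and sufficient conditions for a small residual. Section 3 treats existence, Section 4 treats computation, and Section 5 compares the thresholds.

Put $c:=\sqrt{2\alpha}$, so that $\sqrt{2\Lambda/n}=(c+o(1))/\sqrt s$. Scalar functions act entrywise on vectors. The vector $v_S$ is $v$ with the entries outside $S$ set to zero, and $\|v\|_{(s)}:=\max_{|S|=s}\|v_S\|$. For $v\in\mathbb R^n$, let $\|v\|_n:=\|v\|/\sqrt n$, and let $\nu(v)$ be the empirical law of its entries. The columns of $A$ are $A_j$.

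We write $\gamma$ for $\mathcal N(0,1)$, $D(\mu)$ for the relative entropy of $\mu$ with respect to $\gamma$, and $W_1$ for the Wasserstein distance. "W.h.p." means with probability tending to one. Constants $C$ do not depend on $n$.

## 2. Optimality

We use Sanov's theorem, Gaussian concentration and the Gaussian Poincaré inequality freely. We also need the following known results.

**Proposition 2.1.**

i) [17] A law on $\mathbb R^N$ with relative entropy $H$ with respect to the standard Gaussian law can be coupled to it with mean squared distance at most $2H$. For $N=1$ the monotone coupling achieves this.

ii) [18] For independent $\xi,\xi'\sim\gamma$, $q\in[0,1]$ and $\delta>0$,
$$\big\|\mathbb E[h(\sqrt q\,\xi+\sqrt{1-q}\,\xi')\mid\xi]\big\|_{L^{1+\delta}}\le\|h(\xi)\|_{L^{1+q\delta}}.$$

iii) [19] Suppose each member of a family of half-spaces in $\mathbb R^n$ has probability $\kappa$. The probability that some member contains fewer than $p\kappa/2$ of $p>n$ i.i.d. points is at most $4(2ep/(n+1))^{n+1}e^{-p\kappa/16}$.

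iv) [20] Let $Z_{ij},Z'_{ij}$ be centered Gaussian families with $\mathbb EZ_{ij}Z_{kl}\ge\mathbb EZ'_{ij}Z'_{kl}$, and with equality when $i=k$. For any levels $t_{ij}$,
$$\Pr(\forall i\,\exists j:Z_{ij}\ge t_{ij})\ge\Pr(\forall i\,\exists j:Z'_{ij}\ge t_{ij}).$$

v) (Föllmer; see [21]) Let $X_t=B_t+\int_0^tb$, where $B$ is a Brownian motion and $b$ is adapted. Then $2D(\operatorname{law}X_1)\le\int_0^1\mathbb Eb_t^2\,dt$. If $\mu=e^\psi\gamma$ with $\psi',\psi''$ bounded, equality holds for a process with $X_1\sim\mu$, $b_t=\mathbb E[\psi'(X_1)\mid\mathcal F_t]$ and $\mathbb E[X_t\mid X_1]=tX_1$.

**Definition 2.2.** For a law $\mu$ with finite mean, let $f_\mu$ be the minimum over $\sigma\in\mathbb R$ of $\int\varphi(\sigma x)\,d\mu+\lambda\sigma^2/2$. The minimizer $\sigma_\mu$ is the unique solution of
$$\int x\,r(\sigma x)\,d\mu=\lambda\sigma.\tag{2.1}$$
Put
$$\rho_\mu:=\Big(\int r(\sigma_\mu x)^2d\mu\Big)^{1/2},\qquad\tau_\mu:=\frac{\sigma_\mu}{c\,\rho_\mu},\qquad\mathcal K:=\{\mu:D(\mu)\le\alpha\},$$
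and define
$$\tau^*:=\max_{\mu\in\mathcal K}\tau_\mu,\qquad f_{\min}:=\min_{\mu\in\mathcal K}f_\mu,\qquad\tau_{\rm opt}:=\max\{\tau_\mu:\mu\in\mathcal K,\ f_\mu=f_{\min}\}.$$

These extrema are attained. Indeed, $\mathcal K$ is $W_1$-compact, since $D$ is lower semicontinuous and second moments are bounded on $\mathcal K$. Also $x\,r(\sigma x)$ is 2-Lipschitz in $x$, so $\sigma_\mu,\rho_\mu,\tau_\mu,f_\mu$ are $W_1$-continuous.

The law $\mathcal N(c,1)$ shows that $f_{\min}<\ln2$. Reflecting $\mu$ changes the sign of $\sigma_\mu$, so $\tau_{\rm opt}>0$.

**Lemma 2.3.** There are events $\mathcal G_n$, holding w.h.p., on which:

i) $\|Az\|_n\le C\|z\|$ for all $4s$-sparse $z$;

ii) $W_1(\nu(Au),\mathcal K)=o(1)$ uniformly over $s$-sparse unit vectors $u$;

iii) every unit $q\in\mathbb R^n$ has more than $2s$ columns with $\langle A_j,q\rangle\ge(1-o(1))\sqrt{2\Lambda}$.

**Proof.** We have $\ln\binom ps=(\alpha+o(1))n$ and $\ln\binom p{4s}=O(n)$. Part i) follows from Gaussian concentration and a union bound. It suffices to prove ii) and iii) with a fixed error $\varepsilon\in(0,1)$.

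The set $\{\nu:\int x^2d\nu\le C^2,\ W_1(\nu,\mathcal K)\ge\varepsilon\}$ is weakly compact, so the infimum of $D$ on it exceeds $\alpha$. The $s$-sparse unit vectors have an $\varepsilon$-net of size $\binom ps(3/\varepsilon)^s=e^{(\alpha+o(1))n}$. Sanov's theorem, a union bound and i) give ii).

For iii), use Proposition 2.1 iii) for the half-spaces $\langle\cdot,q\rangle\ge(1-\varepsilon)\sqrt{2\Lambda}$. For large $n$ they satisfy $p\kappa\ge ne^{\varepsilon\Lambda}\gg n\Lambda$. ∎

Since $\nabla f(z)=\lambda z-A^Tr(Az)/n$, part i) gives a stability estimate. For $A\in\mathcal G_n$, any matrix $A'$, and bounded $2s$-sparse $z,z'$,
$$|f_A(z)-f_{A'}(z')|+\|\nabla f_A(z)-\nabla f_{A'}(z')\|_{(s)}\le C\big(\|z-z'\|+\|A-A'\|_F/\sqrt n\big).\tag{2.2}$$
We also record the tail bound, for $\xi\sim\gamma$,
$$p\,\mathbb E\big(|\xi|-\sqrt{2\Lambda}\big)_+^2\le Cpe^{-\Lambda}\Lambda^{-3/2}=o(n).\tag{2.3}$$

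The next two results give the necessary and the sufficient condition.

**Proposition 2.4.** Consider a sequence of matrices $A\in\mathcal G_n$ and feasible points $z$ with $\operatorname{res}_\tau(z)\to0$. Along a subsequence, there is $\mu\in\mathcal K$ with $a:=\tau_\mu/\tau\ge1$ such that
$$\|z\|\to\sigma_\mu>0,\qquad\nu(Az/\|z\|)\to\mu,\qquad f(z)\to f_\mu.$$
Moreover, $z/\sigma_\mu$ is within $o(1)$ of a vector with a support $S$ of size $s$, whose nonzero entries have modulus at least $(1/a-o(1))/\sqrt s$, and $\|(\nabla f(z))_S\|\to0$.

**Proof.** Let $g=\nabla f(z)$ and $R=r(Az)$, and let $S$ attain the residual. Lemma 2.3 i) gives $\|g-\lambda z\|_{(s)}\le C$. As $g_S$ and $z_{\overline S}$ tend to zero, $\|z\|$ and $\|g\|_{(s)}$ are bounded. Hence $\langle z,g\rangle\to0$, and $\tilde z:=(z-\tau g)_S$ satisfies $\|\tilde z-z\|\to0$.

By Lemma 2.3 iii), some $j\notin S\cup\operatorname{supp}z$ has $|g_j|\ge(c-o(1))\|R\|_n/\sqrt s$. Since $S\in\Sigma_s(z-\tau g)$,
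$$|\tilde z_i|\ge\tau(c-o(1))\|R\|_n/\sqrt s\qquad(i\in S).\tag{2.4}$$
Thus $\|z\|\ge\tau c\|R\|_n-o(1)$. Since $\|R\|_n\ge1/2-C\|z\|$, the norm $\|z\|$ stays away from zero.

Pass to a subsequence with $\|z\|\to\sigma>0$ and $\nu(Az/\|z\|)\to\mu\in\mathcal K$. Then $\langle z,g\rangle\to0$ gives (2.1), so $\sigma=\sigma_\mu$ and $\|R\|_n\to\rho_\mu$. The remaining claims follow from (2.4). ∎

**Lemma 2.5.** Fix $\vartheta>\tau\vartheta_0>0$. Let $z$ be bounded and feasible, with $(1-o(1))s$ entries of modulus at least $\vartheta/\sqrt s$. If $g=\nabla f(z)$ satisfies
$$\|g_{\operatorname{supp}z}\|\to0,\qquad\big\|(|g|-\vartheta_0/\sqrt s)_+\big\|_{(s)}\to0,\tag{2.5}$$
then $\operatorname{res}_\tau(z)\to0$.

**Proof.** Fix $\vartheta'\in(\tau\vartheta_0,\vartheta)$. By (2.5), the set where $|z-\tau g|\ge\vartheta'/\sqrt s$ differs from $\operatorname{supp}z$ in $o(s)$ indices. Each $S\in\Sigma_s(z-\tau g)$ contains this set or is contained in it. So $S$ also differs from $\operatorname{supp}z$ in $o(s)$ indices, and (2.5) gives $\|g_S\|\to0$.

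On the $o(s)$ indices of $\operatorname{supp}z\setminus S$ we have $|z_j-\tau g_j|\le\|z-\tau g\|_{(s)}/\sqrt s=O(s^{-1/2})$. Therefore $\|z_{\overline S}\|\to0$. ∎

## 3. Existence Analysis

We plant a point with equal coefficients and show that this barely changes the law of the data.

Let $\mu=h\gamma$ with $h$ bounded and $D(\mu)<\alpha$. Form $s$ disjoint blocks of $M=\lfloor p/s\rfloor$ columns. For $J\in[M]^s$, let $u^J$ equal $1/\sqrt s$ at the column chosen by $J$ in each block, and zero elsewhere. Put
$$H_J:=\prod_{i=1}^nh((Au^J)_i),\qquad Z:=M^{-s}\sum_JH_J.$$
Let $Q$ be the law with density $Z$ with respect to the Gaussian law $P$ of $A$. To sample from $Q$, choose $J$ uniformly, give $Au^J$ i.i.d. entries with law $\mu$, and leave all orthogonal directions Gaussian.

**Lemma 3.1.** For some $\varepsilon>0$, the relative entropy of $Q$ with respect to $P$ is at most $Cse^{-\varepsilon\Lambda}$.

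**Proof.** As $\delta\to0$, we have $\ln\int h^{1+\delta}d\gamma=\delta D(\mu)+o(\delta)$. Fix $\delta\in(0,1)$ and $\alpha'<\alpha$ with $(1+\delta)\ln\int h^{1+\delta}d\gamma\le\delta\alpha'$.

Fix $J$. For $T\subseteq[s]$, let $H_{J,T}$ be the conditional expectation of $H_J$ given the columns chosen by $J$ in the blocks $T$. If $J'$ agrees with $J$ exactly on $T$, then $H_{J,T}$ is also the conditional expectation of $H_{J'}$ given all columns of $J$. Such $J'$ form a fraction at most $M^{-|T|}$ of $[M]^s$. Symmetry, conditional Jensen and subadditivity of $x^\delta$ give
$$\mathbb EZ^{1+\delta}=\mathbb E[H_JZ^\delta]\le\sum_TM^{-\delta|T|}\,\mathbb E[H_JH_{J,T}^\delta]=\sum_TM^{-\delta|T|}\,\mathbb EH_{J,T}^{1+\delta}.$$

With $q=|T|/s$, Proposition 2.1 ii) and Hölder's inequality give
$$\mathbb EH_{J,T}^{1+\delta}\le\Big(\int h^{1+q\delta}d\gamma\Big)^{(1+\delta)n}\le\Big(\int h^{1+\delta}d\gamma\Big)^{(1+\delta)qn}\le e^{\delta\alpha'|T|n/s}.$$
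Since $\ln M\sim\Lambda\sim\alpha n/s$, we get $\mathbb EZ^{1+\delta}\le(1+e^{-\varepsilon\Lambda})^s$. Finally, $\mathbb E[Z\ln Z]\le\delta^{-1}\ln\mathbb EZ^{1+\delta}$ by Jensen's inequality. ∎

**Theorem 3.2 (Existence threshold).** Fix $\tau>0$.

i) For each $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., every feasible $z$ with $\operatorname{res}_\tau(z)\le\delta$ satisfies $|f(z)-f_\mu|\le\varepsilon$ for some $\mu\in\mathcal K$ with $\tau_\mu\ge\tau$. In particular, if $\tau>\tau^*$, then w.h.p. there is no such $z$.

ii) If $\mu\in\mathcal K$ and $\tau<\tau_\mu$, there are feasible $z$ with $\operatorname{res}_\tau(z)\to0$ and $f(z)\to f_\mu$ in probability. If $\ln n=o(\ln p)$, then w.h.p. $z$ can be taken exactly τ-stationary.

iii) The optimal value of (1.1) tends to $f_{\min}$ in probability.

**Proof.** i) A sequence of counterexamples in $\mathcal G_n$ with $\delta\to0$ would contradict Proposition 2.4.

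ii) Truncating the density and mixing with $\gamma$ approximates $\mu$ in $W_1$ by laws with bounded density and entropy below $\alpha$. By continuity and a diagonal argument, we may assume that $\mu$ is such a law. Write $\sigma=\sigma_\mu$ and $\rho=\rho_\mu$.

First work under $Q$, given $J$. Put $u=u^J$, $S=\operatorname{supp}u$, $z=\sigma u$, $R=r(Az)$ and $g=\nabla f(z)$. Then $f(z)\to f_\mu$ and $\|R\|_n\to\rho$.

By (2.1), $\langle g,u\rangle=O_P(n^{-1/2})$. Given $Au$, the component of $g$ orthogonal to $u$ is centered Gaussian with variance $\|R\|_n^2/n$ in every direction. Hence
$$\|g_S\|=O_P(\sqrt{s/n})=O_P(\Lambda^{-1/2}),\tag{3.1}$$
and (2.3) yields (2.5) with $\vartheta_0=c\rho$.

By Lemma 3.1 and Proposition 2.1 i), $Q$ and $P$ can be coupled within Frobenius distance $o_P(\sqrt n)$. By (2.2), both (2.5) and $f(z)\to f_\mu$ then hold for the Gaussian matrix. Lemma 2.5 applies with $\vartheta=\sigma>\tau c\rho$.

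Now suppose $\ln n=o(\ln p)$, so that $\Lambda\sim\ln p$. Lemma 3.1 and Pinsker's inequality show that the total variation distance between $Q$ and $P$ tends to zero. So we may work under $Q$.

Let $\hat z$ minimize $f$ among vectors supported on $S$. Strong convexity and (3.1) give $\|\hat z-z\|=O_P(\Lambda^{-1/2})$. The law of the columns in $S$ is invariant under orthogonal maps of $\mathbb R^S$ that fix $u$. The component of $\hat z$ orthogonal to $u$ therefore has a uniformly distributed direction, and
$$\|\hat z-z\|_\infty=O_P\big(\sqrt{\ln s/(s\Lambda)}\big)=o_P(s^{-1/2}).$$

The columns outside $S$ are independent of $r(A\hat z)$, so
$$\|\nabla f(\hat z)\|_\infty\le(\rho+o_P(1))\sqrt{2\ln p/n}=(c\rho+o_P(1))/\sqrt s.$$
Since $\min_{j\in S}|\hat z_j|=(\sigma+o_P(1))/\sqrt s$, the point $\hat z$ is τ-stationary w.h.p. Also $f(\hat z)\to f_\mu$ by (2.2).

iii) Every feasible $z$ is a multiple of an $s$-sparse unit vector $u$, and $f(z)\ge f_{\nu(Au)}$. Lemma 2.3 ii) gives the lower bound. Part ii) with small τ gives the upper bound. ∎

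By compactness, if $\tau_{\rm opt}<\tau<\tau^*$, then w.h.p. every point with a sufficiently small residual exceeds the optimal value by a positive constant.

## 4. Algorithmic Analysis

### 4.1. The framework

**Definition 4.1.** Let $B$ be a Brownian motion for some filtration, let $b$ be progressively measurable, and put $X_t=B_t+\int_0^tb$. We call $X$ an *admissible control of level* $a\ge1$ if, for some $\sigma>0$,
$$\int_0^1\mathbb Eb_t^2\,dt\le c^2,\qquad\mathbb Eb_t^2\le a^2c^2\ \text{ for a.e. }t,\tag{4.1}$$
$$\mathbb E[X_t\,r(\sigma X_1)]=\lambda\sigma t\qquad(0\le t\le1).\tag{4.2}$$
Its terminal law $\mu$ lies in $\mathcal K$ by Proposition 2.1 v), and $\sigma=\sigma_\mu$ by (2.1). We define
$$\tau_{\rm alg}:=\sup\{\tau_\mu/a:\ \mu\text{ is the terminal law of an admissible control of level }a\}.$$

Here $X_t$ represents the margin of a typical sample once coefficients of total squared norm $t$ have been assigned. Coefficients of size at least $1/(a\sqrt s)$ limit the drift as in (4.1). Condition (4.2) expresses that the gradient vanishes on the support.

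**Lemma 4.2.**

i) Suppose a sequence of processes satisfies (4.1) with levels tending to $a$. Suppose it satisfies (4.2) up to uniformly vanishing errors, with parameters tending to $\sigma>0$. Then a subsequence of the terminal laws converges in $W_1$ to the terminal law of an admissible control of level $a$.

ii) Fix an admissible control and $\varepsilon>0$. There are an integer $K$, numbers $\kappa_k\in(0,a^2/K]$ with $\sum_{k=1}^K\kappa_k=1$, and bounded Lipschitz functions $F_k$ with the following properties. For independent $\xi_0\sim\gamma$ and $\xi_k\sim\mathcal N(0,1/K)$, put
$$U_k=F_k(\xi_0,\dots,\xi_{k-1}),\qquad Y_k=\xi_k+U_k,\qquad Y=\sum_{k=1}^KY_k.$$
Then
$$0<K\,\mathbb EU_k^2<c^2\kappa_k,\qquad W_1(\operatorname{law}Y,\mu)\le\varepsilon,\qquad K\sum_k\Big(\mathbb E[Y_kr(\sigma Y)]-\frac{\lambda\sigma}K\Big)^2\le\varepsilon.\tag{4.3}$$

**Proof.** i) By (4.1), the pairs $(B,\int_0^\cdot b)$ are tight in $C[0,1]^2$. In a limit, the first component is a Brownian motion for the filtration generated by the pair. The energy bounds on each interval pass to the limit by lower semicontinuity. Equation (4.2) passes by uniform integrability.

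ii) Split $[0,1]$ into $K$ equal intervals. Let $\xi_k$ be the increment of $B$ on interval $k$. Let $U_k$ be the integral of $b$ on interval $k-1$, with $U_1=0$. Then $\|Y-X_1\|_{L^2}\le ac/K$. The numbers $K\mathbb EU_k^2/c^2$ are at most $a^2/K$, and their sum is at most 1.

By (4.2), the last sum in (4.3) is zero if $Y_k$ is replaced by the $k$th increment of $X$ and $Y$ by $X_1$. Delaying the drift changes its square root by $o(1)$ as $K\to\infty$, by continuity of translation in $L^2$ for the function $t\mapsto\mathbb E[b_tr(\sigma X_1)]$. Replacing $X_1$ by $Y$ changes it by at most $(1+ac)\sigma\|Y-X_1\|_{L^2}$, by Bessel's inequality.

Fix a large $K$ and shrink the $U_k$ slightly. We can then choose the $\kappa_k$ with $K\mathbb EU_k^2<c^2\kappa_k$. The joint law of these variables can be realized with $U_k$ a function of $\xi_1,\dots,\xi_{k-1}$ and an independent seed $\xi_0$. Finally, approximate these functions in $L^2$ by nonzero bounded Lipschitz functions. ∎

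---

**Algorithm 1.** One-pass method for a τ-stationary point

1. Take the data of Lemma 4.2 ii). Draw a standard Gaussian vector $\hat\xi_0\in\mathbb R^n$.
2. **for** $k=1,\dots,K$ **do**
   - Evaluate $\hat U_k=F_k(\hat\xi_0,\dots,\hat\xi_{k-1})$ row by row, and put $q=\hat U_k/\|\hat U_k\|$.
   - Put $T_k=\big(nK\,\mathbb EU_k^2/(\kappa_ks)\big)^{1/2}$. Take $\lceil\kappa_ks/\gamma([T_k,\infty))\rceil$ unused columns.
   - On these columns put $\zeta_j=\langle A_j,q\rangle$ and $u^k_j=(K\kappa_ks)^{-1/2}\min\{1,\Lambda(\zeta_j-T_k)_+\}$. Elsewhere put $u^k_j=0$.
   - Put $\hat\xi_k=Au^k-\hat U_k$.
3. **return** $\sigma\sum_ku^k$ with all but its $s$ largest entries set to zero.

---

By (4.3), $T_k^2/(2\Lambda)$ has a limit in $(0,1)$, so only $o(p)$ columns are used. The cost is $O(np)$ operations and $Kn$ function evaluations.

We call a sequence of maps $\mathcal A:\mathbb R^{n\times p}\to\mathbb R^p$ a *stable algorithm* if their Lipschitz constants, from the Frobenius norm to the Euclidean norm, tend to zero. The maps may depend on an independent seed, provided the constants are uniform in it.

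**Theorem 4.3.** Let $\tau<\tau_{\rm alg}$. For a suitable control, and with $\varepsilon\to0$ slowly enough, the output of Algorithm 1 satisfies $\operatorname{res}_\tau\to0$ in probability. If $\ln p=n^{o(1)}$, this output is within $o_P(1)$ of that of a stable algorithm.

**Proof.** Choose a control with $\tau_\mu/a>\tau$, and first fix $\varepsilon$.

*Margins.* Given the past, the scores $\zeta_j$ in stage $k$ are i.i.d. standard normal. So $S_k=\operatorname{supp}u^k$ has size $(\kappa_k+o_P(1))s$. Only a fraction $O_P(T_k/\Lambda)=o_P(1)$ of its weights are below the full value, which is at least $1/(a\sqrt s)$. The mean squared overshoot of a selected score is $O(T_k^{-2})$. Therefore
$$\|u^k\|^2=1/K+o_P(1),\qquad\zeta_{S_k}=T_k\sqrt{K\kappa_ks}\;u^k+o_P(\sqrt n).\tag{4.4}$$

It follows that the component of $Au^k$ along $q$ is $\sqrt n(\|U_k\|_{L^2}+o_P(1))$. The components of the columns orthogonal to $q$ are independent of the scores. By induction and the law of large numbers, the vectors $\hat\xi_k$ are within $o_P(\sqrt n)$ of independent Gaussian vectors with entries of variance $1/K$. Hence the rows of $(Au^1,\dots,Au^K)$ approximate i.i.d. copies of $(Y_1,\dots,Y_K)$ in mean square.

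*Gradient.* Put $z=\sigma\sum_ku^k$, $R=r(Az)$ and $g=\nabla f(z)$. The component of $g_{S_k}$ along $u^k$ is
$$\big(\lambda\sigma-K\,\mathbb E[Y_kr(\sigma Y)]+o_P(1)\big)u^k.$$
Its orthogonal component has two parts. The part coming from the scores is $o_P(1)$ by (4.4). The other part is a Gaussian matrix, independent of $R$ given the scores and $q$, applied to $R/n$. Its norm is $O_P(\sqrt{s/n})$. Thus (4.3) gives $\|g_{\operatorname{supp}z}\|^2\le\varepsilon+o_P(1)$.

Now condition on the seed, the sets $S_k$ and the selected columns. This fixes $R$. Every other column is Gaussian, conditioned on an event of probability at least $1/2$. So (2.3) shows that the excess of $|g|$ over $\|R\|_n\sqrt{2\Lambda/n}$ off the support has norm $o_P(1)$.

Step 3 moves $z$ by $o_P(1)$. Let $\varepsilon\to0$ slowly, and apply (2.2) and Lemma 2.5 with $\vartheta=\sigma/a$ and $\vartheta_0=c\rho_\mu$. This gives the first claim.

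*Stability.* Fix the seed. Consider the matrices in $\mathcal G_n$ for which at most $2s$ columns are selected and $\|\hat U_k\|_n\ge\|U_k\|_{L^2}/2$ for all $k$. These conditions hold w.h.p. For two such matrices, put $e_k=\|A-A'\|_F+\sum_{i\le k}\|\hat\xi_i-\hat\xi'_i\|$. Lemma 2.3 i), applied to the union of their selected sets, gives
$$\|u^k-u'^k\|\le C\Lambda s^{-1/2}e_{k-1},\qquad e_k\le C\Lambda^{3/2}e_{k-1}.$$
On this set $z$ is therefore Lipschitz with constant $(C\Lambda^{3/2})^K/\sqrt n$. This is $o(1)$ if $\ln p=n^{o(1)}$ and $\varepsilon\to0$ slowly. Kirszbraun's theorem extends the map to all matrices. ∎

### 4.2. The limit of stable algorithms

We first show that the Gaussian width of a set bounds how far its images can be from Gaussian noise.

**Lemma 4.4.** Let $G\in\mathbb R^{n\times N}$, $g\in\mathbb R^n$ and $h\in\mathbb R^N$ be independent and standard Gaussian. Fix a partition of $[n]$ into $o(n)$ cells, and let $\Pi$ be the group of permutations preserving each cell. Let $\mathcal W\subseteq\{\|w\|\le2\}$ satisfy $\mathbb E\sup_{w\in\mathcal W}|\langle h,w\rangle|\le\omega\sqrt n$. For each $\varepsilon>0$, with probability $1-e^{-\Omega(n)}$,
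$$\sup_{w\in\mathcal W}\ \min_{\pi\in\Pi}\ \big\|Gw-\|w\|\pi g\big\|_n\le\omega+\varepsilon.$$
The probability bound is uniform over partitions with a given bound on the number of cells.

**Proof.** Let $g'\in\mathbb R^n$ and $g_0\in\mathbb R$ be further independent standard Gaussians. For $w\in\mathcal W$, $x\in\mathbb R^n$ and $\pi\in\Pi$, put $v=\|w\|\pi g-x$, $\psi=\|x\|^2-\|w\|^2\|g\|^2$, and
$$Z=\langle v,Gw\rangle+\|v\|\|w\|g_0,\qquad Z'=\|w\|\langle v,g'\rangle+\|v\|\langle h,w\rangle.$$
Given $g$, the covariance of $Z$ at two indices exceeds that of $Z'$ by
$$(\|v\|\|v'\|-\langle v,v'\rangle)(\|w\|\|w'\|-\langle w,w'\rangle).$$
This is nonnegative, and it is zero when $w=w'$.

Let $\pi$ match the order statistics of $g$ and $g'$ within each cell. Since there are $o(n)$ cells, $\|g'-\pi g\|=o_P(\sqrt n)$. So w.h.p., for all $(w,x)$,
$$2Z'+\psi=\|v\|^2+2\|w\|\langle v,g'-\pi g\rangle+2\|v\|\langle h,w\rangle\ge-(\omega+\varepsilon/4)^2n.$$

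Apply Proposition 2.1 iv) with outer index $(w,x)$, passing from finite index sets by continuity. W.h.p., each $(w,x)$ has a $\pi$ for which $2Z+\psi$ obeys the same bound. At $x=Gw$ we have $2Z+\psi=-\|v\|^2+2\|v\|\|w\|g_0$. Thus the supremum in the lemma is at most $\omega+\varepsilon/2$ w.h.p. It is $O(n^{-1/2})$-Lipschitz in $(G,g)$, so concentration gives the exponential bound. ∎

**Theorem 4.5 (Algorithmic threshold).** Let $\tau>\tau_{\rm alg}$, let $\mathcal A$ be a stable algorithm, and let $\varepsilon_n\to0$. W.h.p., no feasible $z$ satisfies
$$\|z-\mathcal A(A)\|+\operatorname{res}_\tau(z)\le\varepsilon_n.$$

**Proof.** Suppose such a $z$ exists on events $\mathcal E_n$ whose probabilities are bounded below along a subsequence. We may fix the seed. We shall prove that $\tau\le\tau_{\rm alg}$.

The norm of $\mathcal A(A)$ and its distance to the feasible set both concentrate. By Proposition 2.4, we may therefore assume $\|\mathcal A(A)\|\to\sigma\in(0,\infty)$ in probability. Let $u$ be the projection of $\mathcal A(A)/\sigma$ onto the unit ball. It is $\iota$-Lipschitz with $\iota\to0$, and some $s$-sparse unit vector $\hat u=\hat u(A)$ satisfies $\mathbb E\|u-\hat u\|^2\to0$.

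*Step 1: revealing the data.* Let $(A_t)$ be a matrix Brownian motion with $A_1=A$ and filtration $(\mathcal F_t)$. Fix an integer $K$. The function $t\mapsto\mathbb E\|\mathbb E[u\mid\mathcal F_t]\|^2$ is continuous, nondecreasing and at most 1. So there are times $0=t_0<\dots<t_K=1$ such that $u^k:=\mathbb E[u\mid\mathcal F_{t_k}]$ satisfies $\mathbb E\|u^k-u^{k-1}\|^2\le1/K$. By concentration,
$$\|u^k-u^{k-1}\|^2\le1/K+o_P(1).\tag{4.5}$$

Put $\hat u^k=\mathbb E[\hat u\mid\mathcal F_{t_k}]$, so that $\|\hat u^k\|_1\le\sqrt s$. Consider the $J$ disjoint windows $[\eta^2,\eta)$ with $\eta=2^{-2^i}$ and $J<i\le2J$. For one of them, the entries with $\sqrt s|\hat u^k_j|$ in the window have expected $\ell_1$ mass at most $K\sqrt s/J$, summed over $k<K$. Fix this $\eta$. Let $J\to\infty$ so slowly that $\iota^2+\mathbb E\|u-\hat u\|^2+1/\Lambda=o(\eta)$.

Define
$$P_k=\{j:\sqrt s|\hat u^i_j|\ge\eta\text{ for some }i\le k\}\quad(k<K),\qquad P_K=[p].$$
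Put $N_0=P_0$, $N_k=P_k\setminus P_{k-1}$ and $w^k=\hat u^k_{P_k}$. The choice of window gives $\mathbb E\|w^k-\hat u^k\|^2\le\eta^2+\eta K/J$. Hence
$$w^K=\hat u,\qquad|P_{K-1}|\le Ks/\eta=o(n),\qquad\mathbb E\|w^k-u^k\|^2=o(\eta).\tag{4.6}$$

*Step 2: separating noise from drift.* For $k=1,\dots,K$ in turn, we construct vectors $\xi^{k,0},\dots,\xi^{k,k},U^k\in\mathbb R^n$ such that, for $e\le k$,
$$A_{t_k}w^k_{N_e}-A_{t_{k-1}}w^{k-1}_{N_e}=\xi^{k,e}+\mathbf 1_{e=k}U^k+o_P(\sqrt n),\tag{4.7}$$
$$\|U^k\|_n\le c\,\|w^k_{N_k}\|_1/\sqrt s+o_P(1).\tag{4.8}$$
In a uniformly random row, $\xi^{k,e}$ will be asymptotically centered normal and independent of all previously constructed vectors. Its variance will be
$$t_k\|w^k_{N_e}\|^2-t_{k-1}\|w^{k-1}_{N_e}\|^2+o_P(1).\tag{4.9}$$

Sort the rows into cells by rounding the entries of all previously constructed vectors to a finite grid. Let the grid become dense in $\mathbb R$ so slowly that there are always at most $1/\eta$ cells.

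Write $G=A_{t_{k-1}}$, $\Gamma=A_{t_k}-G$ and $\Delta=w^k-w^{k-1}$. The left side of (4.7) equals $G\Delta_{N_e}+\Gamma w^k_{N_e}$.

Let $H$ record $N_0,\dots,N_{k-1}$ and the cells at the start of step $k$. It takes $e^{O(n/\eta)}$ values. Given a value of $H$ of probability $\theta$, the law of $G$ has relative entropy at most $\ln(1/\theta)$ with respect to its unconditional law. Proposition 2.1 i) thus gives a copy $G'$ of $G$, independent of $H$, with
$$\mathbb E\|G-G'\|_F^2=O(n/\eta).$$
We construct $G'$ independently of the future of the Brownian motion.

Let $V$ be any matrix determined by the past and $G'$. The Poincaré inequality, applied to each row, bounds the conditional mean of $\|V(u^k-u^{k-1})\|^2$ by $\iota^2\|V\|_F^2$. With (4.6), this gives
$$\|V\Delta\|=\|V\|_F\cdot o_P(\sqrt\eta).\tag{4.10}$$

Put $I_e=N_e$ for $e<k$, and $I_k=[p]\setminus P_{k-1}$. These sets are determined by $H$, and $\Delta_{N_e}=\Delta_{I_e}$. Apply (4.10) to $G-G'$ restricted to the columns $I_e$. The left side of (4.7) becomes $G^{(e)}W^{(e)}+o_P(\sqrt n)$, where
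$$W^{(e)}=\big(\sqrt{t_{k-1}}\,\Delta_{N_e},\ \sqrt{t_k-t_{k-1}}\,w^k_{N_e}\big)$$
and $G^{(e)}$ consists of the standardized columns $I_e$ of $G'$ and $\Gamma$. For $k=1$ the first block is absent. Given $H$, the $G^{(e)}$ are independent standard Gaussian matrices. Also (4.10) gives $\langle w^{k-1}_{N_e},\Delta\rangle=o_P(1)$, so $\|W^{(e)}\|^2$ equals (4.9).

Now apply Lemma 4.4 for $e=0,\dots,k$ in turn, each time with the current cells and a fresh $g$. Take $\xi^{k,e}$ to be the resulting vector $\|w\|\pi g$.

- For $e<k$, the dimension is $o(n)$, so $\omega=o(1)$. We first round $W^{(e)}$ to a net of mesh $o(1)$ and size $e^{o(n)}$, and choose $\pi$ by a fixed rule.
- For $e=k$, take $\mathcal W$ to consist of the vectors $(\sqrt{t_{k-1}}\,w,\sqrt{t_k-t_{k-1}}\,w)$ with $\|w\|\le1$ and $\|w\|_1\le l\sqrt s$. By (2.3), its width is at most $l\sqrt{2\Lambda s}+o(\sqrt n)$, so $\omega=cl+o(1)$. Let $U^k$ be the remainder. Using a fine grid of values $l\in[0,1]$ gives (4.8).

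Because of the rounding, the partition used for $G^{(e)}$ belongs to a family of $e^{o(n)}$ partitions. Given $H$, this family is independent of $G^{(e)}$ and $g$. A union bound therefore justifies each use of Lemma 4.4. Within each cell, $\pi g$ is a rearranged fresh Gaussian sample, which gives the asymptotic independence.

*Step 3: passing to the limit.* Put $v_e=\|\hat u_{N_e}\|^2$ and $l_e=\|\hat u_{N_e}\|_1/\sqrt s$. The sum of the $s$ largest $|u_j|$ with $j\in N_e$, divided by $\sqrt s$, is 1-Lipschitz in $u$. Concentration given $\mathcal F_{t_e}$ and Jensen's inequality give
$$\|w^e_{N_e}\|_1/\sqrt s\le l_e+o_P(1).$$

Choose outcomes in $\mathcal E_n\cap\mathcal G_n$ along which all the errors above vanish. Pass to a subsequence on which Proposition 2.4 holds, with limit $\mu$, $\sigma_\mu=\sigma$ and $a=\tau_\mu/\tau$. We may assume that the numbers $v_e,l_e$ and the joint empirical law of the constructed vectors converge. We keep the same letters for the limits, and set $\xi^{0,0}=U^0=0$.

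By (4.7), $A\hat u_{N_e}$ has the limit $Y^e=U^e+\sum_{k\ge e}\xi^{k,e}$. The variances (4.9) in this sum add up to $v_e$, and $Y=\sum_eY^e$ has law $\mu$. Moreover,
$$\|U^e\|_{L^2}\le cl_e,\qquad l_e\le av_e,\qquad\sum_{e:v_e>0}l_e^2/v_e\le1,\qquad\mathbb E[Y^er(\sigma Y)]=\lambda\sigma v_e.\tag{4.11}$$
The first relation comes from (4.8). The second comes from the lower bound on the entries in Proposition 2.4. The third follows from Cauchy–Schwarz and $\|\hat u\|_0\le s$. The fourth follows from $\langle\hat u_{N_e},\nabla f(z)\rangle\to0$, which holds by the last assertion of Proposition 2.4.

*Step 4: building a control.* Put $\zeta_e=\xi^{e,e}$ and $\zeta'_e=\sum_{k>e}\xi^{k,e}$. By (4.5) and (4.6), $\operatorname{Var}\zeta_e\le1/K$.

For each $k$, the Gaussians constructed after step $k$ are mutually independent and independent of everything up to step $k$. Hence, in the list
$$\zeta_0,\ U^0,\ \zeta'_0,\ \zeta_1,\ U^1,\ \zeta'_1,\ \dots,$$
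each Gaussian is independent of all its predecessors.

Join the partial sums of these Gaussians by independent Brownian bridges, and reveal $U^e$ just after $\zeta_e$. This gives a Brownian motion $B$ on $[0,1]$ for the resulting filtration. With $T_e=v_0+\dots+v_e$ and $T_{-1}=0$, the variable $U^e$ is known by time $T_{e-1}+1/K$. Put
$$b_t=U^e/v_e\quad\text{for }t\in(T_{e-1}+1/K,\ T_e+1/K]\cap[0,1],$$
and $b_t=0$ for $t\le1/K$. By (4.11), this drift satisfies (4.1). Let $X_t=B_t+\int_0^tb$.

Let $\bar X$ interpolate the partial sums of the $Y^e$ linearly between the times $T_e$. By (4.11), $\mathbb E[\bar X_tr(\sigma Y)]=\lambda\sigma t$. The difference $X_t-\bar X_t$ consists of three terms:

- a delayed drift, of $L^2$ norm at most $ac/K$;
- a centered bridge, independent of $Y$;
- a fraction of $\zeta_e-(\operatorname{Var}\zeta_e/v_e)(\zeta_e+\zeta'_e)$, a variable whose variance is at most $1/K$.

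The last two vanish at $t=1$. Thus $\|X_1-Y\|_{L^2}\le ac/K$, and (4.2) holds up to $O(K^{-1/2})$.

Let $K\to\infty$, noting that $1\le a\le\tau^*/\tau$. Lemma 4.2 i) gives an admissible control with $\tau_\mu/a=\tau$. So $\tau\le\tau_{\rm alg}$. ∎

## 5. Comparison of the Thresholds

**Theorem 5.1.** For all $\alpha,\lambda>0$, the following hold.

i) $\tau^*<1/\lambda$.

ii) $\tau_{\rm opt}$ and $\tau_{\rm alg}$ both exceed $1/(\lambda+1/4)$.

iii) $\tau_{\rm opt}<\tau^*$ and $\tau_{\rm alg}<\tau^*$.

**Proof.** We drop the subscript $\mu$ from $\sigma$ and $\rho$.

i) Let $\mu$ attain $\tau^*$, and couple $X\sim\mu$ monotonically with $\xi\sim\gamma$. Then $R=r(\sigma X)$ is a nonconstant decreasing function of $\xi$, so $\mathbb E[\xi R]<0$. By (2.1) and Proposition 2.1 i),
$$\lambda\sigma=\mathbb E[XR]<\mathbb E[(X-\xi)R]\le c\rho.$$

ii) Let $\mu\in\mathcal K$ satisfy $f_\mu=f_{\min}$ and $\sigma>0$. Consider the laws $\mu_\beta\propto e^{-\beta\varphi(\sigma x)}\gamma$. Their entropy is continuous in $\beta$ and is zero at $\beta=0$. It is unbounded, because their mass escapes to $+\infty$ as $\beta\to\infty$. Choose $\beta>0$ with $D(\mu_\beta)=\alpha$.

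The relative entropy of $\mu$ with respect to $\mu_\beta$ equals
$$D(\mu)-\alpha+\beta\int\varphi(\sigma x)\,d(\mu-\mu_\beta),$$
which is nonpositive by the optimality of $\mu$. Hence $\mu=\mu_\beta$. Gaussian integration by parts turns (2.1) into
$$\beta\rho^2=\lambda+\int\varphi''(\sigma x)\,d\mu<\lambda+1/4.$$

The process in Proposition 2.1 v) has total energy $c^2$ and $\mathbb Eb_t^2\le\beta^2\sigma^2\rho^2$. It satisfies (4.2), because $\mathbb E[X_t\mid X_1]=tX_1$. It is therefore admissible of level $a=\beta\sigma\rho/c\ge1$. Both thresholds are at least $\tau_\mu/a=1/(\beta\rho^2)$.

iii) Let $\mu=h\gamma$ attain $\tau^*$. The functions
$$1,\qquad x\,r(\sigma x),\qquad r(\sigma x)^2,\qquad\varphi(\sigma x),\qquad x$$
are analytic and have distinct orders of growth at $+\infty$. They are therefore linearly independent in $L^1(\mu)$. So there is a bounded function $\chi$ whose integrals against them under $\mu$ take any prescribed values.

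Prescribe the first three integrals to be $0,0,-1$. For small $\varepsilon>0$, the law $(1+\varepsilon\chi)\mu$ has the same $\sigma$ and a smaller $\rho$. By maximality, it lies outside $\mathcal K$. Its entropy is
$$D(\mu)+\varepsilon\int\chi\ln h\,d\mu+O(\varepsilon^2).$$
Thus $D(\mu)=\alpha$, and in particular $h$ is nonconstant. Moreover,
$$\ln h\notin\operatorname{span}\{1,\ \varphi(\sigma x),\ x\},\tag{5.1}$$
since otherwise the last two integrals could be chosen to make $\int\chi\ln h\,d\mu<0$. By the proof of ii), (5.1) gives $\tau_{\rm opt}<\tau^*$.

Suppose now that $\tau_{\rm alg}=\tau^*$. Lemma 4.2 i) gives an admissible control of level 1 whose terminal law $\mu$ attains $\tau^*$. Since $D(\mu)=\alpha$, Proposition 2.1 v) shows that $\mathbb Eb_t^2=c^2$ for a.e. $t$. It also shows that $b$ has the least energy among adapted drifts with the same integral over $[0,1]$.

Hence $b$ is orthogonal to $\zeta(\mathbf 1_I/|I|-\mathbf 1_{I'}/|I'|)$ for all intervals $I,I'\subseteq[t,1]$ and all bounded $\mathcal F_t$-measurable $\zeta$. Shrinking the intervals gives $b_t=\mathbb E[b_{t'}\mid\mathcal F_t]$ for a.e. $t<t'$.

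A martingale with constant second moment is constant in time. So $b_t=U$ for a.e. $t$, where $U$ is measurable at arbitrarily small times and hence independent of $B$. Then $\mu$ is a mixture of the laws $\mathcal N(U,1)$, whose mean entropy is $\mathbb EU^2/2=\alpha=D(\mu)$. Strict convexity of entropy forces $U$ to be constant. Thus $\ln h$ is affine, contradicting (5.1). ∎

## 6. Conclusion

For Gaussian data without signal, three thresholds govern the range between $1/L$ and $1/\lambda$. The stationarity equations can be solved with vanishing residual up to $\tau^*$. Near-optimal solutions persist up to $\tau_{\rm opt}$, and stable algorithms succeed up to $\tau_{\rm alg}$. Both $\tau_{\rm opt}$ and $\tau_{\rm alg}$ are strictly below $\tau^*$. In particular, NSLR with a fixed $\tau>\tau^*$ cannot meet a small tolerance, however long it runs.

Some questions remain open. For $p$ polynomial in $n$, we obtain a vanishing residual below $\tau^*$, but not exact solutions. Theorem 4.5 concerns stable algorithms rather than all polynomial-time algorithms, and we have not shown that NSLR is stable. Labels that carry a signal, and penalties $\lambda$ that vanish with $n$, are not covered.

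## References

[1] R. Wang, N. Xiu, S. Zhou, An extended Newton-type algorithm for ℓ₂-regularized sparse logistic regression and its efficiency for classifying large-scale datasets, arXiv:1901.02768.

[2] A. Beck, Y. Eldar, Sparsity constrained nonlinear optimization: optimality conditions and algorithms, SIAM J. Optim. 23 (2013).

[3] S. Zhou, N. Xiu, H.-D. Qi, Global and quadratic convergence of Newton hard-thresholding pursuit, arXiv:1901.02763.

[4] H. Liu, R. F. Barber, Between hard and soft thresholding: optimal iterative thresholding algorithms, Inf. Inference 9 (2020).

[5] D. Gamarnik, I. Zadik, High-dimensional regression with binary coefficients. Estimating squared error and a phase transition, arXiv:1701.04455.

[6] J. Fan, W.-X. Zhou, Guarding against spurious discoveries in high dimensions, J. Mach. Learn. Res. 17 (2016).

[7] Y. Xu, M. Ohzeki, Y. Kabashima, Storage capacity of perceptron with variable selection, arXiv:2512.01861.

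[8] A. Montanari, K. Zhou, Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks, preprint (2022).

[9] A. Montanari, K. Zhou, Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?, arXiv:2406.02970.

[10] B. Huang, M. Sellke, Tight Lipschitz hardness for optimizing mean field spin glasses, FOCS (2022).

[11] B. Huang, M. Sellke, Algorithmic threshold for multi-species spherical spin glasses, preprint (2023).

[12] Y. Dandi, D. Gamarnik, L. Zdeborová, Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality, preprint (2023).

[13] D. Minzer, A. Sah, M. Sawhney, On perfectly friendly bisections of random graphs, Ann. Probab. 52 (2024).

[14] B. Huang, M. Sellke, Strong low degree hardness for stable local optima in spin glasses, preprint (2025).

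[15] M. Hayashi, Exponential decreasing rate of leaked information in universal random privacy amplification, IEEE Trans. Inf. Theory 57 (2011).

[16] R. Venkataramanan, T. Sarkar, S. Tatikonda, Lossy compression via sparse linear regression: computationally efficient encoding and decoding, IEEE Trans. Inf. Theory 60 (2014).

[17] M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. 6 (1996).

[18] E. Nelson, The free Markoff field, J. Funct. Anal. 12 (1973).

[19] M. Anthony, J. Shawe-Taylor, A result of Vapnik with applications, Discrete Appl. Math. 47 (1993).

[20] Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985).

[21] J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. Henri Poincaré Probab. Stat. 49 (2013).
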